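# Convergence rates for interpolating neural networks learned by gradient descent on the Barron class

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the $L_2$ error of regression estimates obtained by running gradient descent on a neural network with two hidden layers and logistic activation until the training error vanishes. All weights are trained with one constant step size, and no penalty, noise, projection or early stopping is used. We show that after a single, suitably distributed random initialization the iterates converge with high probability to a network which interpolates the noisy data. The truncated network has expected error of order $(\log n)\, n^{-(d+1)/(2d+1)}$ for every regression function of bounded variation with respect to halfspaces. This is the minimax rate up to the logarithm. It holds in particular on Barron's entire class, where no linear estimator, and hence no kernel or random feature method, can beat $n^{-2/(d+2)}$. If the design has a bounded density, the network has polynomial size for fixed $d$. The proof shows that saturated logistic neurons turn gradient descent into a procedure which selects among randomly guessed features as the Lasso does.

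## 1. Introduction

### 1.1. Scope of this article

Barron (1994) proved that least squares neural networks can estimate a large class of functions of $d$ variables at a rate whose exponent does not deteriorate with $d$. Networks used in practice differ from his estimator in two respects. They are computed by gradient descent, and they are often trained until they fit the data exactly.

Braun, Kohler, Langer and Walk (2024) addressed the first difference. They obtained Barron's rate for a network learned by gradient descent, but with a penalty and on a subclass for which linear methods attain this rate too. The present article answers the following question.

> *Can gradient descent on the unpenalized empirical risk, run to a global minimum, attain Barron's rate on Barron's own class?*

We show that it can if the network has two hidden layers. Braun et al. propose this architecture as the next case to be studied.

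### 1.2. Nonparametric regression

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be independent and identically distributed with values in $[0,1]^d\times\mathbb R$, and let $m(x)=\mathbf E\{Y|X=x\}$. An estimator $m_n$ may depend on the $n$ data points and on an independent random initialization. We measure its quality by the expectation of the $L_2$ error
$$\int |m_n(x)-m(x)|^2\,\mathbf P_X(dx).$$

### 1.3. Least squares neural network estimators

Let $\hat F$ be the Fourier transform of an integrable continuous function $m$ on $\mathbb R^d$. Barron's rate $n^{-1/2}$, up to a logarithm, holds under the condition
$$\int (1+\|\omega\|)\,|\hat F(\omega)|\,d\omega\le C. \tag{1}$$
It rests on the fact that such functions are mixtures of indicators of halfspaces (Barron (1993)). We work with these mixtures directly.

Put $L=\sqrt d+1$ and $\Theta=\{\theta\in\mathbb R^d:\|\theta\|=1\}\times[-L,L]$. For $q\in\mathbb N$ and $\pi=((\theta_j,\tau_j))_{j\le q}\in\Theta^q$ let
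$$P_\pi=\{x:\theta_j^Tx>\tau_j\text{ for } j=1,\dots,q\}.$$
Let $\mathcal V_q(C)$ be the set of all functions with
$$m(x)=\int_{\Theta^q}1_{P_\pi}(x)\,\mu(d\pi)\qquad(x\in[0,1]^d) \tag{2}$$
for a signed measure $\mu$ of total variation at most $C$.

The main case is $q=1$. The class $\mathcal V_1(C)$ contains every shallow logistic network whose outer weights have absolute sum at most $C$, whatever its width and inner weights. For larger $q$ one also obtains sums of such networks multiplied by indicators of polytopes with $q-1$ facets.

### 1.4. Gradient descent

For a network $f_{\mathbf w}$ with weight vector $\mathbf w$ set
$$F(\mathbf w)=\frac1n\sum_{i=1}^n|Y_i-f_{\mathbf w}(X_i)|^2. \tag{3}$$
Starting from a random vector $\mathbf w(0)$ which is independent of the data, we iterate
$$\mathbf w(t+1)=\mathbf w(t)-\lambda_n\nabla F(\mathbf w(t)). \tag{4}$$

Braun et al. (2024) apply this iteration to a shallow network, after adding a ridge penalty to (3). They prove the rate $(\log n)^4/\sqrt n$ under the pointwise bound
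$$|\hat F(\omega)|\le \frac{C}{\|\omega\|^{d+1}(\log\|\omega\|)^2}\qquad(\|\omega\|\ge2). \tag{5}$$
Their initial inner weights are so large that all neurons are saturated and these weights hardly move. They call this representation guessing.

Condition (5) places $m$ in the $L_2$ Sobolev space of order $d/2+1$, whereas (1) guarantees only one derivative. Theorem 2.2 below shows that guessing followed by a linear fit cannot bridge this gap.

### 1.5. Main results

There are three results.

Firstly, we construct a random initialization of a logistic network with two hidden layers for which (4) converges to a network interpolating the data. The limit, and every sufficiently late iterate, attains after truncation the rate
$$(\log n)\cdot n^{-\frac{qd+1}{2qd+1}}$$
on $\mathcal V_q(C)$. This is faster than $n^{-1/2}$ for all $d$ and $q$. For $q=1$ it is minimax optimal up to the logarithm.

Secondly, every estimator which is linear in the responses has error at least of order $n^{-2/(d+2)}$ on the class (1). The first result is therefore not a statement about the kernel regime.

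Thirdly, the first result also holds for a fully connected network.

### 1.6. Discussion of related results

To our knowledge no earlier result shows that a neural network trained to interpolation by gradient descent attains a nonparametric minimax rate, up to a logarithm, which is out of reach for linear estimators.

#### 1.6.1. On related proof strategies

We take from Braun et al. (2024) the idea of freezing the first layer by saturation. The architecture of Section 2, a sum of many small networks, is the one used by Kohler and Krzyżak (2022) and Drews and Kohler (2023).

Gradient descent on a reparametrized linear model is known to behave like mirror descent and can favor a small $\ell_1$ norm (Woodworth et al. (2020)). The exponential parametrization which arises here was considered by Amid and Warmuth (2020). The closest earlier work in spirit is Zhou and Ge (2023). They design a parametrization of high-dimensional sparse linear regression in which gradient descent fits the signal in an $\ell_1$ geometry and the noise in an $\ell_2$ geometry. In our setting both effects are produced by the tail of the logistic function, in fixed dimension.

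Our bound on the noise term follows the projection arguments of Makovoz (1996) and Dalalyan, Hebiri and Lederer (2017). For explicitly penalized or constrained estimators on classes like (2) see Bach (2017), Parhi and Nowak (2023) and Yang and Zhou (2023).

#### 1.6.2. On the optimization error of neural networks

Rates of convergence for deep networks learned by gradient descent are known on Hölder classes (Kohler and Krzyżak (2022), Drews and Kohler (2023)) and in the kernel regime (Zhou et al. (2026)). In these results training stops after a prescribed number of steps.

Other results modify the algorithm. Suzuki and Akiyama (2021) beat linear estimators by adding noise and a penalty, and Kohler, Molinero Römer and Krzyżak (2026) add pruning. Chizat and Bach (2020) identify a bias towards a small variation norm in classification, at infinite width and assuming convergence.

#### 1.6.3. On interpolating estimators

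In fixed dimension, interpolation with small Sobolev norm is inconsistent (Rakhlin and Zhai (2019), Haas et al. (2023), Karhadkar et al. (2026)). Interpolating local averages can be rate optimal (Belkin, Rakhlin and Tsybakov (2019)). Good interpolating networks exist as well (Mücke and Steinwart (2019)), but that result does not concern gradient descent.

Haas et al. (2023) obtain nearly optimal Sobolev rates for kernels with an added narrow spike, and transfer them to infinitely wide networks with a modified activation. Our thin slabs play the role of their spikes. Their estimators and the local averages are linear, so Theorem 2.2 applies to them. Benign overfitting outside the kernel regime has been proved for high-dimensional classification, for instance by Frei, Chatterji and Bartlett (2022).

### 1.7. Notation

We write $\sigma(y)=1/(1+e^{-y})$. The Euclidean inner product is $\langle\cdot,\cdot\rangle$, and $\|\cdot\|$ is the Euclidean or the operator norm. The unit vectors of $\mathbb R^n$ are $\mathbf e_1,\dots,\mathbf e_n$, and $\|f\|_n^2=\frac1n\sum_{i=1}^nf(X_i)^2$.

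The positive constant $c$ may change from line to line. It depends only on $d$, $q$ and the constants in the assumptions. The same holds for constants in $O(\cdot)$ and for the meaning of "$n$ sufficiently large".

### 1.8. Outline

Section 2 contains the main theorem and the lower bound for linear estimators. Section 3 treats fully connected networks. All proofs are in Section 4.

## 2. An interpolating neural network estimate learned by gradient descent

Fix $q\in\mathbb N$ and put $\nu=qd$. The network is a sum of $K$ blocks,
$$f_{\mathbf w}(x)=\sum_{k=1}^K\alpha_k\,\sigma\Big(b_k+\sum_{j=1}^{q+1}a_{k,j}\,\sigma(\beta_{k,j}^Tx+\gamma_{k,j})\Big), \tag{6}$$
and $\mathbf w$ consists of all $\alpha_k,b_k,a_{k,j},\beta_{k,j},\gamma_{k,j}$. Given $0<\delta=\delta_n\le n^{-10}$, set
$$\rho_n=(\log n)\,n^{-\frac{\nu+1}{2\nu+1}},\qquad K=\lceil\delta^{-\nu-3}\rceil,\qquad B=K^{18},\qquad u_0=\frac{2Ln\rho_n}{K\delta}. \tag{7}$$

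The blocks are initialized independently. Block $k$ receives a uniformly distributed sign $s_k\in\{-1,1\}$ and, independently of the sign, pairs $(W_{k,j},T_{k,j})$, $j=1,\dots,q+1$, as follows.

* With probability $\delta^2$ the block is *wide*. Its first $q$ pairs are independent and uniform on $\Theta$, and its last pair repeats the first.
* With probability $1-\delta^2$ the block is *thin*. Its first $q$ pairs all equal one uniformly distributed pair $(W,T)\in\Theta$, and its last pair is $(-W,-T-\delta)$.

Thus
$$S_k=\{x:W_{k,j}^Tx>T_{k,j}\text{ for }j=1,\dots,q+1\} \tag{8}$$
is either a random polytope $P_\pi$ or the slab $\{T<W^Tx<T+\delta\}$. The initial weights are
$$\beta_{k,j}=-BW_{k,j},\quad\gamma_{k,j}=BT_{k,j},\quad a_{k,j}=-B,\quad b_k=\log(u_0/B),\quad\alpha_k=s_kB, \tag{9}$$
so that block $k$ starts close to the very small function $s_ku_01_{S_k}$.

We run (4) on all weights with step size $\lambda_n=1/B$. For $t\in\mathbb N\cup\{\infty\}$ define
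$$m_{n,t}(x)=\max\{-\log n,\ \min\{\log n,\ f_{\mathbf w(t)}(x)\}\}.$$
Here $\mathbf w(\infty)=\lim_t\mathbf w(t)$, and we put $m_{n,\infty}=0$ if the limit does not exist.

**Theorem 2.1.** *Assume that*
$$\sup_{\|\theta\|=1,\ \tau\in\mathbb R}\mathbf P\big\{|\theta^TX-\tau|\le\sqrt{\delta_n}\big\}\le\frac{c_1}{n^3}, \tag{10}$$
*that*
$$\mathbf E\big\{\exp\big((Y-m(X))^2/c_2\big)\,\big|\,X\big\}\le2\quad a.s., \tag{11}$$
*and that $m\in\mathcal V_q(c_3)$. Then the following holds for $n$ sufficiently large.*

*(a) With probability at least $1-c/n$ the iterates $\mathbf w(t)$ converge and*
$$f_{\mathbf w(\infty)}(X_i)=m_{n,\infty}(X_i)=Y_i\qquad(i=1,\dots,n).$$

*(b) For every $t\ge K^{21}$, including $t=\infty$,*
$$\mathbf E\int|m_{n,t}(x)-m(x)|^2\,\mathbf P_X(dx)\le c\cdot(\log n)\cdot n^{-\frac{qd+1}{2qd+1}}.$$

**Remark 1.** If $X$ has a bounded density, (10) holds with $\delta_n=n^{-10}$. The estimator then depends only on $n$, $d$ and $q$. Its size, its weights and the number $K^{21}$ of steps are polynomial in $n$. The exponents have not been optimized, and unlike those of Braun et al. (2024) they grow linearly with $d$.

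**Remark 2.** By compactness, a sequence $\delta_n$ satisfying (10) exists whenever $\mathbf P_X$ gives no mass to hyperplanes. Some restriction on the design is unavoidable. Kohler and Krzyżak (2021) showed that networks which fit the data as closely as possible have no uniform rate over discrete designs.

**Remark 3.** The mechanism can be described informally as follows. Saturation freezes all weights except the biases $b_k$. Since $\sigma(y)\approx e^y$ for very negative $y$, block $k$ stays close to $s_ku_k1_{S_k}$ with $u_k=Be^{b_k}$. A gradient step in $b_k$ changes $1/u_k$ by a fixed multiple of the sum of the residuals in $S_k$. Hence
$$\frac{u_0}{u_k}\approx1-s_k\sum_{i:X_i\in S_k}z_i,$$
where $z_i$ is a multiple of the accumulated residual at $X_i$. So $s_k\sum_{X_i\in S_k}z_i$ is essentially at most one, and a block becomes large only if equality nearly holds.

The many slabs which contain only $X_i$ together contribute about $n\rho_nz_i$ at $X_i$, and almost nothing at a new point. At interpolation, $n\rho_nz_i$ is therefore the residual left by the other blocks. These are the optimality conditions of the Lasso with penalty parameter $\rho_n$.

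**Corollary 2.1.** *Let $q=1$, assume (10) and (11), and let $m$ satisfy Barron's condition (1). Then, for $n$ sufficiently large and all $K^{21}\le t\le\infty$,*
$$\mathbf E\int|m_{n,t}(x)-m(x)|^2\,\mathbf P_X(dx)\le c\cdot(\log n)\cdot n^{-\frac12-\frac1{4d+2}}.$$

**Remark 4.** The minimax rate on $\mathcal V_1(C)$ is $n^{-(d+1)/(2d+1)}$, for normal noise and $X$ uniform on a ball. This known fact follows from the entropy bounds of Siegel and Xu (2024) and the results of Yang and Barron (1999); see Yang and Zhou (2023). For $q=1$, Theorem 2.1 is thus optimal up to the logarithm. We do not claim optimality for $q\ge2$ or on the smaller class (1).

Call an estimator *linear* if it has the form $a_0(x)+\sum_ia_i(x)Y_i$, where the functions $a_i$ may depend on $X_1,\dots,X_n$ and on independent randomness. Before truncation, least squares, ridge regression and gradient descent on any fixed or randomly guessed features are of this form.

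**Theorem 2.2.** *Let $X$ be uniform on $[0,1]^d$ and let $Y-m(X)$ be standard normal and independent of $X$. For every $C>0$ and every linear estimator $\hat m_n$,*
$$\sup_{m\text{ satisfying }(1)}\mathbf E\int|\hat m_n(x)-m(x)|^2\,\mathbf P_X(dx)\ge c\cdot n^{-\frac2{d+2}}.$$

**Remark 5.** Our proof uses the second hidden layer and the particular initialization (9). It does not decide whether Theorem 2.1 can hold with one hidden layer or with the initializations used in practice.

## 3. A fully connected neural network estimate

The block structure of (6) is needed only in the initialization. Consider the fully connected logistic network with $(q+1)K+N$ neurons in the first hidden layer, $K$ neurons in the second, and no constant term in the output. It contains (6) as a subnetwork. Initialize this subnetwork as in Section 2 and set all remaining weights to zero. Then apply (4) to all weights and define $m_{n,t}$ as before.

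**Theorem 3.1.** *If $N\ge B^{10}$ and $\lambda_n=4/(NB)$, then Theorem 2.1 and Corollary 2.1 hold for the fully connected network.*

**Remark 6.** The new connections between different blocks are not frozen by saturation. They do no harm because the $N$ additional neurons act jointly as second-layer biases and are trained much faster.

## 4. Proofs

Except in Section 4.7, $n$ is sufficiently large. We write $\Lambda=n\rho_n$. From (7) we get
$$n^{1/3}\log n\le\Lambda\le n,\qquad K\ge n^{40},\qquad 1/K\le u_0\le\delta^2.$$

### 4.1. Gradient descent for exponentially parametrized coefficients

The first lemma is deterministic. Let $\phi_1,\dots,\phi_K\in\{0,1\}^n$ and $s_1,\dots,s_K\in\{-1,1\}$. For $p=(v,v')\in\mathbb R^K\times\mathbb R^{K'}$ put
$$\Phi(p)=u_0\sum_{k=1}^Ks_ke^{v_k}\phi_k,\qquad\Omega=\Big\{p:\max_k|v_k|\le3\log K,\ \|v'\|\le1\Big\}.$$

**Lemma 4.1.** *Suppose that each of the $2n$ pairs $(\mathbf e_i,\pm1)$ occurs among the pairs $(\phi_k,s_k)$. Let $G:\mathbb R^{K+K'}\to\mathbb R^n$ be continuously differentiable with*
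$$\|G(p)-\Phi(p)\|\le K^{-9},\qquad\|DG(p)-D\Phi(p)\|\le K^{-9}\qquad(p\in\Omega). \tag{12}$$
*Let $y\in\mathbb R^n$, $\|y\|\le n$, $\|\Phi(0)\|\le n$ and $0<h\le K^{-18}$. Define $p(0)=0$ and*
$$r(t)=y-G(p(t)),\qquad p(t+1)=p(t)+h\,DG(p(t))^Tr(t),$$
$$u_k(t)=u_0e^{v_k(t)},\qquad z(t)=u_0h\sum_{l<t}r(l).$$
*Then $p(t)$ and $z(t)$ converge. For all $0\le t\le\infty$ we have $p(t)\in\Omega$ and*
$$\|r(t)\|\le3n\Big(1-\frac h{8K^2}\Big)^t, \tag{13}$$
$$\Big|\frac{u_0}{u_k(t)}-1+s_k\langle z(t),\phi_k\rangle\Big|\le K^{-2}\qquad(k=1,\dots,K), \tag{14}$$
$$\max_i|z_i(t)|\le2,\qquad\sum_{k=1}^Ku_k(t)\le2K. \tag{15}$$

*Proof.* The nonzero columns of $D\Phi$ are among the vectors $s_ku_0e^{v_k}\phi_k$. On the convex set $\Omega$ we therefore have $\|D\Phi\|\le K^4$ and $\|DG\|\le2K^4$, and $D\Phi$ is Lipschitz continuous with constant $K^4$.

We prove (13)–(15) together with
$$\max_k|v_k(t)|\le3\log K-1,\qquad\|v'(t)\|\le\tfrac12 \tag{16}$$
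by induction. All four statements hold for $t=0$. Assume that they hold up to time $t$. Then, for $l\le t$,
$$\sum_{j\le t}h\|r(j)\|\le24nK^2\le K^3,\qquad\|p(l+1)-p(l)\|\le2K^4h\|r(l)\|\le K^{-13}. \tag{17}$$
In particular the segment from $p(t)$ to $p(t+1)$ lies in $\Omega$.

*Proof of (13).* Let $J=D\Phi(p(t))$ and $A=DG(p(t))$, and let $\bar A$ be the average of $DG$ over this segment. Then
$$r(t+1)=(I-h\bar AA^T)\,r(t).$$
By (12) and (17), $\|A-J\|\le K^{-9}$ and $\|\bar A-J\|\le2K^{-9}$. Hence $\|\bar AA^T-JJ^T\|\le5K^{-5}$.

For each $i$ there is a $k$ with $\phi_k=\mathbf e_i$ and $s_kz_i(t)\ge0$. For this $k$, (14) gives $u_k(t)\ge u_0/2\ge1/(2K)$. The eigenvalues of
$$JJ^T=\sum_ku_k(t)^2\phi_k\phi_k^T$$
thus lie in $[1/(4K^2),K^8]$. Since $hK^8\le1$, we obtain $\|r(t+1)\|\le(1-h/(8K^2))\|r(t)\|$.

*Proof of (14).* Fix $k$ and $l\le t$, and let $\Delta=v_k(l+1)-v_k(l)$. By (12) and (17),
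$$\big|\Delta-hs_ku_k(l)\langle r(l),\phi_k\rangle\big|\le K^{-9}h\|r(l)\|,\qquad\Delta^2\le2K^{-9}h\|r(l)\|.$$
We have $|e^{-\Delta}-1+\Delta|\le\Delta^2$, $e^{-v_k(l)}\le K^3$ and $e^{-v_k(l)}u_k(l)=u_0$. Consequently
$$\big|e^{-v_k(l+1)}-e^{-v_k(l)}+u_0hs_k\langle r(l),\phi_k\rangle\big|\le3K^{-6}h\|r(l)\|.$$
Summing over $l\le t$ bounds the left side of (14) at time $t+1$ by $3K^{-3}$.

*Proof of (15) and (16).* All quantities now refer to time $t+1$. Apply (14) to the pairs $(\mathbf e_i,\pm1)$. As $u_0/u_k>0$, this yields $|z_i|\le2$. Then (14) gives $e^{-v_k}\le2n+2$ for every $k$.

Next multiply (14) by $u_k$ and sum over $k$. Since $\|\Phi(p)\|\le\|y\|+\|r\|+K^{-9}\le5n$, we get
$$(1-K^{-2})\sum_ku_k\le Ku_0+\langle z,\Phi(p)\rangle\le K+10n^{3/2}.$$
Hence $\sum_ku_k\le2K$ and $e^{v_k}\le2K^2$. Finally, $\Phi$ does not depend on $v'$, so (12) and (17) give $\|v'\|\le K^{-9}K^3$. This completes the induction.

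By (13) and (17) the increments of $p(t)$ and $z(t)$ are summable, and all assertions pass to the limit. $\square$

### 4.2. Saturated networks

Write the weights of (6) as $\mathbf w=\mathbf w(0)+p$ with $p=(v,v')$. Here $v_k$ is the displacement of $b_k$, and $v'$ collects the displacements of all other weights.

**Lemma 4.2.** *Let $x\in[0,1]^d$ satisfy*
$$|W_{k,j}^Tx-T_{k,j}|\ge K^{-2}\quad\text{for all }k,j. \tag{18}$$
*Then the function*
$$p\mapsto f_{\mathbf w(0)+p}(x)-u_0\sum_ks_ke^{v_k}1_{S_k}(x)$$
*and the norm of its gradient are $O(K^{-11})$, uniformly on $\Omega$.*

*Proof.* Let $p\in\Omega$ and $u_k=u_0e^{v_k}$. The input of each first-layer neuron has the sign of $T_{k,j}-W_{k,j}^Tx$ and modulus at least $BK^{-2}-L\ge K$. Its output is therefore within $e^{-K}$ of $0$ or of $1$, and $\sigma'$ is at most $e^{-K}$ there.

If $x\notin S_k$, one first-layer output in block $k$ exceeds $1/2$. Since all $a_{k,j}\le1-B$, the input of the second-layer neuron is at most $3\log K-(B-1)/2\le-K$. The block and all its partial derivatives are then $O(B^2e^{-K})$.

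If $x\in S_k$, all first-layer outputs in the block are at most $e^{-K}$. The input of the second-layer neuron is $b_k+O(Be^{-K})$, where $e^{b_k}=u_k/B\le K^{-15}$. We use
$$|\sigma(y)-e^y|\le e^{2y},\qquad|\sigma'(y)-e^y|\le2e^{2y},\qquad|\alpha_k-s_kB|\le1.$$
These show that the block and its derivative with respect to $b_k$ both equal $s_ku_k+O(K^{-12})$. The derivative with respect to $\alpha_k$ is $O(K^{-15})$, and the remaining ones are $O(B^2e^{-K})$.

Summing over the $K$ blocks proves the lemma. $\square$

### 4.3. Properties of the random initialization

Let $X_0$ be a copy of $X$ which is independent of the data and the initialization. For $i=0,\dots,n$ let $N_i^\pm$ be the number of thin blocks with $X_i\in S_k$ and $s_k=\pm1$. Let $N^*$ be the number of blocks which are wide or for which $S_k$ contains at least two of $X_0,\dots,X_n$.

**Lemma 4.3.** *Under the assumptions of Theorem 2.1 the following holds with probability at least $1-c/n$.*

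*(i) Each of $X_0,\dots,X_n$ satisfies (18).*

*(ii) $|u_0N_i^\pm-\Lambda/2|\le1/n$ for $i=0,\dots,n$, and $u_0N^*\le1/n$.*

*(iii) There are $u_k^*\ge0$ with $\sum_ku_k^*\le c_3$ such that $m^*=\sum_ks_ku_k^*1_{S_k}$ satisfies*
$$\sum_{i=1}^n|m(X_i)-m^*(X_i)|\le1.$$

*Proof.* (i) Given $W_{k,j}$ and the type of the block, $T_{k,j}$ is uniform on an interval of length $2L$. So (i) fails with probability at most $(n+1)(q+1)/K$.

(ii) Condition on $X_0,\dots,X_n$. A thin slab contains a given point of the cube with probability exactly $\delta/(2L)$. Thus $N_i^\pm$ is binomial, and $u_0N_i^\pm$ has mean $(1-\delta^2)\Lambda/2$ and variance at most $u_0\Lambda\le n\delta^2$. By Chebyshev's inequality and a union bound, the first claim fails with probability $O(n^4\delta^2)$.

By (10), the points $X_0,\dots,X_n$ have mutual distances at least $\sqrt\delta$ with probability at least $1-c/n$. For a unit vector $\theta$ we have $\mathbf P\{|W^T\theta|\le a\}\le ca$ for all $a>0$. Hence a thin slab contains two given points $x,x'$ at distance at least $\sqrt\delta$ with probability at most
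$$\frac\delta{2L}\,\mathbf P\{|W^T(x-x')|\le\delta\}\le c\,\delta^{3/2}.$$
For separated points the conditional expectation of $u_0N^*$ is therefore at most
$$Ku_0(\delta^2+cn^2\delta^{3/2})\le c\,n^3\sqrt\delta\le c\,n^{-2}.$$
Markov's inequality gives the second claim.

(iii) The Voronoi cells of a maximal $\delta$-separated subset of $\Theta$ have diameter at most $2\delta$ and uniform measure at least $c\delta^d$. Their products partition $\Theta^q$ into cells of measure at least $c\delta^\nu$. Since $K\delta^{\nu+2}\ge1/\delta$, with probability at least $1-O(\delta^{-\nu}e^{-c/\delta})$ every cell contains the parameters of wide blocks of both signs.

On this event let $\mu$ represent $m$ as in (2). For each cell $Q$ with $\mu(Q)\ne0$, take the first wide block $k$ in $Q$ whose sign is that of $\mu(Q)$, and put $u_k^*=|\mu(Q)|$. Let all other $u_k^*$ be zero. For $x\in[0,1]^d$,
$$|m(x)-m^*(x)|\le\int\sum_{j=1}^q1_{\{|\theta_j^Tx-\tau_j|\le2L\delta\}}\,|\mu|(d\pi).$$
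The function $m^*$ is independent of the data, and $2L\delta\le\sqrt\delta$. By (10), the sum in (iii) has expectation at most $qc_1c_3n^{-2}$. Another application of Markov's inequality completes the proof. $\square$

### 4.4. Two bounds on empirical processes

**Lemma 4.4.** *Fix $x_1,\dots,x_n\in[0,1]^d$ and let $\|\cdot\|_n$ refer to these points. Let $\varepsilon_1,\dots,\varepsilon_n$ be independent and centered with $\mathbf E\exp(\varepsilon_i^2/c_2)\le2$. With probability at least $1-2/n$,*
$$\frac1n\sum_{i=1}^n\varepsilon_if(x_i)\le\sqrt{\rho_n}\,\|f\|_n+\frac{C\rho_n}{12}\qquad\text{for all }C>0\text{ and }f\in\mathcal V_q(C).$$

*Proof.* We use the standard bound $\mathbf P\{|\langle a,\varepsilon\rangle|>s\|a\|\}\le2e^{-s^2/c}$ for $a\in\mathbb R^n$.

Halfspaces cut out at most $2j^d$ subsets of $j$ points (Cover (1965)), so the sets $P_\pi$ cut out at most $2^qj^\nu$. In particular, the set $\mathcal P$ of all vectors $(1_{P_\pi}(x_i))_{i\le n}$ has at most $2^qn^\nu$ elements. Put
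$$j=\big\lceil n^{1/(2\nu+1)}(\log n)^{1/(2\nu)}\big\rceil,\qquad\kappa=\frac{(2\nu+1)\log n}{j}.$$

Draw $j$ coordinates independently and uniformly. Two vectors which differ in more than $\kappa n$ coordinates agree on all drawn ones with probability at most $n^{-2\nu-1}$. Hence some choice of $j$ coordinates separates all such pairs in $\mathcal P$. Select one element of $\mathcal P$ for each pattern occurring on these coordinates, and let $\Pi$ be the orthogonal projection onto their span. Then
$$\operatorname{rank}\Pi\le2^qj^\nu,\qquad\|(I-\Pi)\phi\|^2\le\kappa n\quad(\phi\in\mathcal P).$$

By (2) and the Cauchy–Schwarz inequality, every $f\in\mathcal V_q(C)$ satisfies
$$\frac1n\sum_i\varepsilon_if(x_i)\le\frac{\|\Pi\varepsilon\|}{\sqrt n}\|f\|_n+\frac Cn\max_{\phi\in\mathcal P}|\langle\varepsilon,(I-\Pi)\phi\rangle|.$$
The unit sphere in the range of $\Pi$ has a $1/2$-net with at most $5^{\operatorname{rank}\Pi}$ points. Union bounds over this net and over $\mathcal P$ show that, with probability at least $1-2/n$,
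$$\frac{\|\Pi\varepsilon\|^2}n\le c\,\frac{j^\nu+\log n}n,\qquad\frac1n\max_{\phi\in\mathcal P}|\langle\varepsilon,(I-\Pi)\phi\rangle|\le c\,\frac{\log n}{\sqrt{jn}}.$$
By the choice of $j$, both right sides are $o(\rho_n)$. $\square$

The next proof uses the offset symmetrization of Liang, Rakhlin and Sridharan (2015).

**Lemma 4.5.** *Let $\hat f\in\mathcal V_q(1)$ depend measurably on the data and the initialization. Then*
$$\mathbf E\int\hat f^2\,d\mathbf P_X\le3\,\mathbf E\|\hat f\|_n^2+11\rho_n.$$

*Proof.* Let $X_1',\dots,X_n'$ be an independent sample and let $\varepsilon_i$ be independent uniform signs. All suprema are over $\mathcal V_q(1)$. Write
$$f(X_i')^2-3f(X_i)^2=2\big(f(X_i')^2-f(X_i)^2\big)-\big(f(X_i')^2+f(X_i)^2\big)$$
and exchange $X_i$ with $X_i'$ at random. This gives
$$\mathbf E\Big\{\int\hat f^2\,d\mathbf P_X-3\|\hat f\|_n^2\Big\}\le2\,\mathbf E\sup_f\Big(\frac2n\sum_i\varepsilon_if(X_i)^2-\|f\|_n^2\Big).$$

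The contraction inequality (Meir and Zhang (2003)) states that, for $\varphi$ with Lipschitz constant $M$ and an arbitrary function $H$ on a set of vectors $a$,
$$\mathbf E\sup_a\Big(\sum_i\varepsilon_i\varphi(a_i)+H(a)\Big)\le\mathbf E\sup_a\Big(M\sum_i\varepsilon_ia_i+H(a)\Big).$$
Since $|f|\le1$, our bound is at most
$$2\,\mathbf E\sup_f\Big(\frac4n\sum_i\varepsilon_if(X_i)-\|f\|_n^2\Big).$$
This supremum never exceeds $4$. On the event of Lemma 4.4, applied with $c_2=2$, it is at most $5\rho_n$. Finally, $10\rho_n+16/n\le11\rho_n$. $\square$

### 4.5. Proof of Theorem 2.1

Put $\varepsilon_i=Y_i-m(X_i)$ and $\ell=\sqrt{2c_2\log n}$. Let $A_n$ be the event that $\max_i|\varepsilon_i|\le\ell$ and that the assertions of Lemmas 4.3 and 4.4 hold. Here Lemma 4.4 is applied conditionally on the design. By (11), $\mathbf P(A_n^c)\le c/n$.

Let $\phi_k=(1_{S_k}(X_i))_{1\le i\le n}$. Let $\mathcal M$ be the set of blocks which are wide or for which $\phi_k$ has at least two nonzero entries. Let $I_i^\pm$ be the set of thin blocks with $\phi_k=\mathbf e_i$ and $s_k=\pm1$. All other blocks are thin and have $\phi_k=0$.

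In Steps 1 to 5 we work on $A_n$. By Lemma 4.3(ii),
$$u_0|\mathcal M|\le\frac1n,\qquad\Big|u_0|I_i^\pm|-\frac\Lambda2\Big|\le\frac2n. \tag{19}$$

*Step 1: Convergence.* We apply Lemma 4.1 with
$$G(p)=(f_{\mathbf w(0)+p}(X_i))_{i\le n},\qquad y=(Y_i)_{i\le n},\qquad h=\frac2{nB}.$$
Its iteration is then exactly (4). The sets $I_i^\pm$ are nonempty by (19), and (12) follows from Lemma 4.2. The entries of $\Phi(0)$ are at most $3/n$ in modulus by Lemma 4.3(ii). Moreover $|Y_i|\le c_3+\ell\le\log n$. So the lemma applies, and part (a) follows.

Fix $K^{21}\le t\le\infty$ and omit it from the notation. By (13), $\|r\|\le3ne^{-K/(4n)}\le1/n$. By (14) and (15),
$$u_k\big(1-s_k\langle z,\phi_k\rangle\big)=u_0+\eta_k\quad\text{with}\quad\sum_k|\eta_k|\le\frac1n. \tag{20}$$
Define
$$g=\sum_{k\in\mathcal M}s_ku_k1_{S_k},\qquad V=\sum_{k\in\mathcal M}u_k,\qquad D_i=g(X_i)-m(X_i).$$
The indicator of a slab is the sum of the indicators of two halfspaces minus one. Therefore $g-m\in\mathcal V_q(3V+c_3)$. Also $|D_i|\le V+c_3$.

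*Step 2: The implicit penalty.* Summing (20) over $\mathcal M$ and using (19) gives $\sum_iz_ig(X_i)\ge V-1$.

By (14), $s_k\langle z,\phi_k\rangle\le2$ for every $k$. Together with Lemma 4.3(iii) and $|z_i|\le2$ this gives $\sum_iz_im(X_i)\le2c_3+2$. Hence
$$\sum_{i=1}^nz_iD_i\ge V-2c_3-3. \tag{21}$$

*Step 3: The implicit loss.* Put
$$U_i^\pm=\sum_{k\in I_i^\pm}u_k,\qquad\xi_i=U_i^+-U_i^-,\qquad\Lambda_i=U_i^++U_i^-.$$
By (19) and (20), $|U_i^\pm(1\mp z_i)-\Lambda/2|\le3/n$. Subtracting and adding these two relations yields
$$|\xi_i-\Lambda_iz_i|\le\frac6n,\qquad|\Lambda_i-\Lambda-z_i\xi_i|\le\frac6n.$$
In particular, $\Lambda_i\ge\Lambda+\Lambda_iz_i^2-18/n\ge\Lambda/2$.

The $i$-th entry of $\Phi(p)$ is $g(X_i)+\xi_i$, and it differs from $Y_i$ by at most $2/n$. So $|\xi_i-(\varepsilon_i-D_i)|\le2/n$. It follows that
$$\Lambda_iz_i=\varepsilon_i-D_i+\eta_i'\ \text{ with }|\eta_i'|\le\frac8n,\qquad|\Lambda_i-\Lambda|\le2|D_i|+3\ell. \tag{22}$$
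Since $2\ell/\Lambda\le1/4$ and $8/n\le\ell^2/\Lambda$, we obtain
$$\begin{aligned}\Lambda_i\Big(z_iD_i-\frac{\varepsilon_iD_i}\Lambda\Big)&=-D_i^2+\eta_i'D_i+\varepsilon_iD_i\frac{\Lambda-\Lambda_i}\Lambda\\&\le-\frac34D_i^2+\frac{4\ell^2}\Lambda|D_i|\ \le\ -\frac12D_i^2+\frac{16\ell^4}{\Lambda^2}.\end{aligned}$$
By (22), $\Lambda_i\le\Gamma\Lambda$ with $\Gamma=2+2V/\Lambda$. Furthermore $32n\ell^4/\Lambda^3\le1$, because $\Lambda^3\ge n(\log n)^3$. Dividing by $\Lambda_i$ and summing over $i$ gives
$$\sum_{i=1}^nz_iD_i\le\frac1\Lambda\sum_{i=1}^n\varepsilon_iD_i-\frac{R^2}{2\Gamma}+1,\qquad\text{where }R=\frac{\|g-m\|_n}{\sqrt{\rho_n}}. \tag{23}$$

*Step 4: The empirical error of $g$.* By Lemma 4.4,
$$\frac1\Lambda\sum_i\varepsilon_iD_i\le R+\frac{3V+c_3}{12}\le\frac{R^2}{4\Gamma}+\Gamma+\frac V4+c_3.$$
Combine this with (21), (23) and $\Gamma\le2+V/4$. The result is
$$\frac V2+\frac{R^2}{4\Gamma}\le3c_3+6.$$
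With $V_0=6c_3+12$ we conclude first that $V\le V_0$, and hence that $\Gamma\le3$. Therefore
$$V\le V_0\qquad\text{and}\qquad\|g-m\|_n^2\le6V_0\rho_n. \tag{24}$$

*Step 5: The network at a new point.* By (22) and (24), $|z_i|\le1/4$ for all $i$. So (14) implies $u_k\le2u_0$ for all $k\notin\mathcal M$.

Consider the blocks $k\notin\mathcal M$ with $X_0\in S_k$. Those with $\phi_k\ne0$ are counted by $N^*$, so their coefficients $u_k$ sum to at most $2/n$. Those with $\phi_k=0$ have $u_k=u_0+\eta_k$ by (20), and the number of them with sign $\pm1$ lies between $N_0^\pm-N^*$ and $N_0^\pm$. Their signed coefficients thus have a sum of modulus at most $4/n$. With Lemma 4.2 we get
$$|f_{\mathbf w(t)}(X_0)-g(X_0)|\le\frac7n. \tag{25}$$

*Step 6: Conclusion.* Whenever $\mathbf w(t)$ exists, $g$ and $V$ are determined by the data and the initialization, without reference to $X_0$. Put $\hat f=(g-m)/(3V_0+c_3)$ if $\mathbf w(t)$ exists and (24) holds, and $\hat f=0$ otherwise. Then $\hat f\in\mathcal V_q(1)$ and $\|\hat f\|_n^2\le c\rho_n$. Lemma 4.5 gives $\mathbf E\hat f(X_0)^2\le c\rho_n$.

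Since $|m|\le\log n$, truncation does not increase the error. By (24) and (25),
$$\mathbf E|m_{n,t}(X_0)-m(X_0)|^2\le2(3V_0+c_3)^2\,\mathbf E\hat f(X_0)^2+\frac{98}{n^2}+4(\log n)^2\,\mathbf P(A_n^c)\le c\rho_n.$$
This is part (b). $\square$

### 4.6. Proof of Corollary 2.1

We recall Barron's argument. With the unitary normalization of $\hat F$, Fourier inversion gives
$$m(x)=(2\pi)^{-d/2}\int\cos(\omega^Tx+\varphi(\omega))\,|\hat F(\omega)|\,d\omega$$
for a real phase $\varphi$. For $x\in[0,1]^d$ and $\theta=\omega/\|\omega\|$,
$$\cos(\omega^Tx+\varphi)=\cos(\varphi-L\|\omega\|)\,1_{\{\theta^Tx>-L\}}-\|\omega\|\int_{-L}^L\sin(\|\omega\|\tau+\varphi)\,1_{\{\theta^Tx>\tau\}}\,d\tau.$$
Thus (1) implies $m\in\mathcal V_1(2LC)$, and Theorem 2.1 applies. $\square$

### 4.7. Proof of Theorem 2.2

The argument is a random design version of the quadratic hull principle of Donoho, Liu and MacGibbon (1990).

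Let $R=\lceil n^{1/(d+2)}\rceil$ and $M=R^d$. The $M$ functions
$$\psi_j(x)=\prod_{l=1}^d\sqrt2\cos(\pi j_lx^{(l)}),\qquad j\in\{1,\dots,R\}^d,$$
are orthonormal on the cube. Fix a smooth compactly supported function $\chi$ which equals one on the cube. The Fourier transform of $\chi\psi_j$ is a combination of $2^d$ translates of that of $\chi$, by vectors of length $O(R)$. Hence all functions $\pm a\chi\psi_j$ satisfy (1) if $a=c/R$ with $c$ small enough.

Choose $m$ uniformly among these $2M$ functions. Its coefficient vector has mean zero and covariance $(a^2/M)I$. The squared error of a linear estimator at a point is a quadratic polynomial in this vector. So the average risk is unchanged if the coefficients are instead normal with the same mean and covariance.

Under this normal prior, with $\psi=(\psi_j)_j$, every estimator has risk at least
$$\mathbf E\operatorname{tr}\Big(\frac M{a^2}I+\sum_{i=1}^n\psi(X_i)\psi(X_i)^T\Big)^{-1}\ge\frac M{M/a^2+n}\ge\frac c{R^2}.$$
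The first inequality uses $\operatorname{tr}(H^{-1})\ge M^2/\operatorname{tr}H$ for positive definite $H$, and Jensen's inequality. The second uses $n\le R^{d+2}$. $\square$

### 4.8. Proof of Theorem 3.1

The risk $F$ is invariant under permutations of the $N$ additional neurons, and these neurons start with equal weights. At all times they therefore share one vector $(\beta,\gamma)$ of incoming weights, and one outgoing weight $\zeta_k$ to each second-layer neuron $k$. Let $\mathbf w'$ collect all other weights.

On this invariant subspace, $(\sqrt N\zeta,\sqrt N(\beta,\gamma),\mathbf w'-\mathbf w'(0))$ are orthonormal coordinates. Multiply them by $\sqrt N/2$ to obtain $p=(v,v')$ with $v_k=N\zeta_k/2$. In the coordinates $p$, the iteration (4) is gradient descent started at zero with step size $N\lambda_n/4=1/B$.

Put $\vartheta=((\beta,\gamma),\mathbf w'-\mathbf w'(0))$. Then $\vartheta$ is the image of $v'$ under a diagonal matrix of norm at most $2/\sqrt N\le2B^{-5}$.

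Fix $x\in[0,1]^d$ and let $\Psi(v,\vartheta)$ be the output of the network at $x$. The additional neurons contribute $2v_k\sigma(\beta^Tx+\gamma)$ to the input of second-layer neuron $k$. Since $\sigma(0)=1/2$, the value $\Psi(v,0)$ is the output of the initial network (6) with each $b_k$ shifted by $v_k$.

For $\max_k|v_k|\le3\log K$ and $\|\vartheta\|\le1$, all weights in $\mathbf w'$ are $O(B)$. So all first and second partial derivatives of $\Psi$ are $O(KB^3)$. There are $O(K^2)$ variables, so the gradient and the Hessian of $\Psi$ have norm at most $B^4$. For $p\in\Omega$ it follows that each of
$$|\Psi(v,\vartheta)-\Psi(v,0)|,\qquad\|\nabla_v\Psi(v,\vartheta)-\nabla_v\Psi(v,0)\|,\qquad\|\nabla_{v'}\Psi(v,\vartheta)\|$$
is at most $2/B$.

Hence the assertion of Lemma 4.2 holds for the fully connected network in the coordinates $p$. The proofs of Theorem 2.1 and Corollary 2.1 use the architecture only through that lemma and the step size $1/B$, so they apply unchanged. $\square$
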